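# Team-maxmin equilibrium in nonnegative polymatrix games: efficiency bounds and optimal algorithms under Unique Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A Team-maxmin equilibrium gives the best guarantee that independently randomizing teammates can secure against an adversary. We study it in polymatrix games, which describe large teams compactly, assuming that every payoff table is nonnegative. When teammates have two actions, the worst-case Price of Uncorrelation is exactly $3/2$, and a randomized polynomial-time algorithm approximates the Team-maxmin value within any ratio larger than

$$1+\max_{0<\theta\le\pi}\frac{-\pi\cos\theta}{2\theta}\approx 1.5286 .$$

Under the Unique Games Conjecture, every smaller ratio is NP-hard. More generally, fix any number of actions and any family of nonnegative, bounded-arity interactions among teammates, and let the adversary interact with each teammate separately. We show, under the same conjecture, that the approximation threshold is the integrality gap of one semidefinite program, and we give an algorithm that comes arbitrarily close to it.

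## Introduction

Many security and multi-agent problems involve agents who share a goal and can plan together, but cannot synchronize their random choices. The solution concept for such a team facing an adversary is the Team-maxmin equilibrium of von Stengel and Koller (1997), which is also the best Nash equilibrium for the team.

Its approximation has been studied mainly in normal form. Borgs et al. (2010) and Hansen et al. (2008) consider additive error. Basilico et al. (2017) introduce the Price of Uncorrelation, the ratio between the team's values with and without correlation. They prove that its worst case is $m^{n-2}$ with $n$ players and $m$ actions, and they obtain the same approximation ratio by reconstructing mixed strategies from a correlated one. Both this ratio and the size of the normal form grow exponentially with the team. They propose polymatrix games as a next step, and this is the case we address.

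Recent work on compactly represented team games concerns the complexity of finding *some* Nash equilibrium (Anagnostides et al. 2023; Hollender, Maystre, and Nagarajan 2025; Anagnostides et al. 2026; Bernasconi et al. 2026). An arbitrary equilibrium may be far worse for the team than the best one.

The closest techniques come from constraint satisfaction. Without an adversary our problem is a Max-CSP. There, Raghavendra (2008) shows that a basic semidefinite program is optimal under the Unique Games Conjecture, and Raghavendra and Steurer (2009) show how to round it. An adversary adds a minimum over many linear objectives, which that theory does not cover. A random rounding that serves each objective in expectation may always fail one of them. For a single global cardinality constraint, the general results we know use semidefinite hierarchies (Raghavendra and Tan 2012) and the Small-Set Expansion Hypothesis (Ghoshal and Lee 2023). The algorithms of Bhangale, Kopparty, and Sachdeva (2015) treat several objectives at once, but for pure assignments and few objectives.

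**Original contributions.** All our results assume nonnegative payoff tables and allow any number of teammates and adversary actions.

First, we show that the Price of Uncorrelation of polymatrix games never exceeds 2, may reach $2-1/m$, and has worst case exactly $3/2$ for two actions.

Second, we determine the approximation threshold under the Unique Games Conjecture. For every fixed family of interactions among teammates, it is the integrality gap of a semidefinite relaxation. This extends Raghavendra's theorem to games in which an adversary interacts with each teammate separately. The new ingredient is an adversary who chooses couplings of the coordinates of a long code.

Third, we compute the threshold in two cases. It is $1.5285\ldots$ for all two-action polymatrix games, and $2-1/m$ for coordination networks with $m$ actions.

Proofs are collected in the Appendices.

## Preliminaries

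The team is $T=\{1,\dots,n-1\}$. Each teammate has action set $A$, with $|A|=m\ge2$. The adversary has a finite action set $B$ of arbitrary size. Fix an arity $r\ge2$ and a set $\Gamma$ of *tables* $M:A^r\to\mathbb Q_{\ge0}$, not all zero.

**Definition 1.** In a *$\Gamma$-game*, every teammate has utility

$$U_T(a,b)=\sum_{e\in E}\alpha_e M_e(a_e)+\sum_{i\in T}L_{b,i}(a_i),$$

and the adversary has utility $-U_T$. Here $E$ is a list of $r$-tuples of distinct teammates, $M_e\in\Gamma$, and the numbers $\alpha_e$ and $L_{b,i}(a_i)$ are nonnegative rationals.

The input lists these data. *Polymatrix games* are the case $r=2$ and $\Gamma=\mathcal P_m$, the set of all nonnegative rational $m\times m$ matrices. *Coordination networks* are the case $\Gamma=\{I_m\}$, where $I_m$ is the identity matrix. Nonnegativity of each summand is a real assumption, since ratios change when payoffs are shifted.

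We write $M(\pi)$ for the expectation of $M$ under $\pi\in\Delta(A^r)$, and $M(s_1,\dots,s_r)$ for its expectation under independent strategies. A mixed profile $s\in\Delta(A)^T$ guarantees the team

$$\mathrm{val}(s)=Q(s)+L(s),\qquad Q(s)=\sum_e\alpha_eM_e(s_e),\qquad L(s)=\min_{b\in B}\sum_i\langle L_{b,i},s_i\rangle .$$

The *Team-maxmin value* is $v_M=\max_s\mathrm{val}(s)$. A correlated strategy $p\in\Delta(A^T)$ with marginals $\nu=(\nu_i)$ guarantees $\mathbb E_{a\sim p}Q(a)+L(\nu)$. The maximum over $p$ is the *Correlated-team maxmin value* $v_C$, and the *Price of Uncorrelation* is $\mathrm{PoU}=v_C/v_M$. We exclude games with $v_M=0$ from all ratios. A profile has approximation ratio $\rho\ge1$ if $\mathrm{val}(s)\ge v_M/\rho$.

A *unique game* consists of a bipartite graph on $V\cup W$, a distribution on its edges, and a permutation $\phi_{vw}$ of $[R]$ for each edge. A labeling $\sigma:V\cup W\to[R]$ satisfies an edge if $\phi_{vw}(\sigma(v))=\sigma(w)$. The value is the largest probability of a satisfied edge. The *Unique Games Conjecture* (UGC; Khot 2002) states that for every $\delta>0$ there is an $R$ such that distinguishing value at least $1-\delta$ from value at most $\delta$ is NP-hard. A proof has been announced (OpenAI 2026). We keep it as an explicit hypothesis, needed only for Theorem 6.

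## Team-maxmin and Correlated-team maxmin equilibria

We begin with an example that bounds the worst-case PoU from below.

**Theorem 1.** *For every $m\ge2$, there is a coordination network with two teammates and $\mathrm{PoU}\ge2-1/m$.*

Additional teammates and richer interactions make little difference.

**Theorem 2.** *Every $\Gamma$-game has $\mathrm{PoU}\le2$. Every $\mathcal P_2$-game has $\mathrm{PoU}\le3/2$.*

Thus $3/2$ is the exact worst case for two-action polymatrix games, and 2 is the supremum over all $m$.

The bound $3/2$ uses a decomposition that also guides our first algorithm. In a polymatrix game, let $\pi_e$ be the joint distribution of the actions on $e=(i,j)$, and let $C_{ij}=\pi_e-\nu_i\nu_j^\top$ be their covariance matrix. Then

$$\sum_e\alpha_eM_e(\pi_e)+L(\nu)=\mathrm{val}(\nu)+\sum_{e=(i,j)}\alpha_e\langle M_e,C_{ij}\rangle .\tag{1}$$

The team obtains the first term by playing its marginals independently. The second term does not involve the adversary, and can be compared with the payoff of a pure profile.

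## Algorithms to approximate a Team-maxmin equilibrium

### Semidefinite relaxation

Computing $v_C$ in a polymatrix game includes Max-Cut as a special case. We therefore replace the correlated strategy by a relaxation. Its variables are marginals $\nu_i$, local distributions $\pi_e$, and a symmetric matrix $P$ with $m\times m$ blocks $P_{ij}$:

$$
\begin{aligned}
v_S=\max\quad&\sum_e\alpha_eM_e(\pi_e)+L(\nu)\\
\text{s.t.}\quad&\nu_i\in\Delta(A),\quad P_{ii}=\mathrm{diag}(\nu_i)&&\forall i\in T\\
&\pi_e\in\Delta(A^r)\text{ has marginal }P_{ij}\text{ on }(i,j)&&\forall e\in E,\ i\ne j\text{ in }e\\
&\begin{pmatrix}1&\nu^\top\\ \nu&P\end{pmatrix}\succeq0 .
\end{aligned}
$$

This is a semidefinite program, because $L$ is a minimum of linear functions. The last constraint says that $C=P-\nu\nu^\top$ is positive semidefinite. Its diagonal blocks are

$$C_{ii}=D(\nu_i),\qquad\text{where } D(\mu)=\mathrm{diag}(\mu)-\mu\mu^\top .$$

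Since $D(\mu)\mathbf 1=0$, every block $C_{ij}$ has zero row and column sums. We write a solution as $(\nu,C,\pi)$. When $r=2$, identity (1) holds for every solution.

Every correlated strategy yields a solution, so $v_M\le v_C\le v_S$. Uniform play shows that $v_S\le m^rv_M$.

**Definition 2.** The *integrality gap* $\gamma(\Gamma)$ is the supremum of $v_S/v_M$ over all $\Gamma$-games.

Consider the rational affine space defined by the equality constraints and the implied equations $P_{ij}\mathbf 1=\nu_i$. Independent uniform play is an interior point of the feasible set in this space. Hence rational solutions with positive marginals are dense, and the ellipsoid method finds a feasible solution of objective at least $(1-\eta)v_S$ in polynomial time for any fixed $\eta>0$.

### Marginals or a hyperplane

Let $A=\{+1,-1\}$ and $r=2$. Zero row and column sums force $C_{ij}(a,a')=aa'c_{ij}/4$ for a positive semidefinite matrix $(c_{ij})$ with $c_{ii}\le1$. Raising its diagonal entries to 1 preserves positive semidefiniteness. Algorithm 1 applies the hyperplane rounding of Goemans and Williamson (1995) to these covariances. Centered vectors are also rounded by Lewin, Livnat, and Zwick (2002) and by Raghavendra and Tan (2012).

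> **Algorithm 1: `MarginalsOrHyperplane`**
> 1. Find a solution $(\nu,C,\pi)$ of objective at least $(1-\eta)v_S$.
> 2. Find unit vectors $u_i$ with $\langle u_i,u_j\rangle=c_{ij}$ for $i\ne j$.
> 3. Draw a standard Gaussian vector $g$ and set $y_i=\mathrm{sign}\langle u_i,g\rangle$.
> 4. Return whichever of the mixed profile $\nu$ and the pure profile $y$ has larger value.

**Theorem 3.** *Let $\kappa=\max_{0<\theta\le\pi}\frac{-\pi\cos\theta}{2\theta}\approx0.5286$. On $\mathcal P_2$-games, Algorithm 1 returns a profile of expected value at least $(1-\eta)v_S/(1+\kappa)$. Moreover, $\gamma(\mathcal P_2)=1+\kappa$.*

The Gaussian vector is used only in planning. The returned profile is evaluated against an adversary who knows it, so the teammates need no shared secret.

### Type enumeration

For general $\Gamma$, we adapt the variable folding of Raghavendra and Steurer (2009). Teammates are grouped into a bounded number of types, and all teammates of one type use the same strategy. The adversary can single out any teammate, so a type must record the marginal accurately for *every* teammate.

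Fix $\eta\in(0,1)$, let $\delta=(\eta/m)^r/(3r^2)$, and let $d$ be a sufficiently large integer depending only on $m,r,\eta$. Let $\Delta_d$ be the set of strategies whose probabilities are multiples of $1/d$. Vector norms are Euclidean and matrix norms are spectral.

> **Algorithm 2: `TypeEnumeration`**
> 1. Find a solution $(\nu,C,\pi)$ of objective at least $(1-\eta)v_S$.
> 2. Round each $\nu_i$ to a nearest $\hat\nu_i\in\Delta_d$. Give each teammate an independent uniform color in $[d]$.
> 3. Draw independent $\xi^1,\dots,\xi^d\sim\mathcal N(0,C)$. Round each block $\xi^k_i$ to a nearest vector $\hat\xi^k_i\in\frac1d\mathbb Z^A$ with coordinate sum zero.
> 4. Call $i$ *bad* if $\big\|\frac1d\sum_k\hat\xi^k_i(\hat\xi^k_i)^\top-C_{ii}\big\|>\delta$. For each bad $i$, reset all $\hat\xi^k_i$ to zero.
> 5. Let the *type* of $i$ consist of its color, $\hat\nu_i$, and $\hat\xi^1_i,\dots,\hat\xi^d_i$.
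> 6. Try every map from types to $\Delta_d$, and return the best resulting profile.

**Theorem 4.** *For fixed $m,r,\eta$, Algorithm 2 runs in randomized polynomial time. On every $\Gamma$-game, it returns a profile of expected value at least $(1-\eta)^{2r+2}\,v_S/\gamma(\Gamma)$.*

The algorithm does not need to know $\Gamma$ or $\gamma(\Gamma)$. To locate its ratio, let $\beta(\Gamma)$ be the integrality gap over games with $L\equiv0$, which are ordinary Max-CSP instances.

**Theorem 5.** *For every $\Gamma$, we have $\beta(\Gamma)\le\gamma(\Gamma)\le\beta(\Gamma)+1$. For coordination networks, $\gamma(\{I_m\})=2-1/m$.*

## Optimality of the algorithms

Our main result matches the guarantee of Algorithm 2 for every family of interactions.

**Theorem 6.** *Assume UGC. Fix $m$, $r$, $\Gamma$ and $1\le\rho<\gamma(\Gamma)$. There are constants $c>\rho c'>0$ for which it is NP-hard to distinguish $\Gamma$-games having a pure profile of value at least $c$ from $\Gamma$-games with $v_M\le c'$. In particular, approximating the Team-maxmin value within ratio $\rho$ is NP-hard.*

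The reduction follows Raghavendra (2008). Each teammate of a game with a large integrality gap is replaced by *long codes*, groups of teammates indexed by strings $x\in A^R$. In an intended profile, every member of a group plays the same coordinate of her own string.

It is not enough for the adversary to evaluate a group on strings with independent coordinates. For two actions and uniform marginals, the majority function has the correct average and passes that check. We instead let the adversary choose *any* distribution on strings with the prescribed marginal in each coordinate. This choice does not affect an intended profile. For a function with small influences, we show that the adversary can move its average close to any typical value of the function (Lemma 1). The Gaussian rounding can then be projected so that *every* outcome retains the guarantee against the adversary.

The results for polymatrix games are summarized below.

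| Nonnegative games | Worst-case PoU | Threshold under UGC |
|---|---|---|
| Polymatrix, two actions | $3/2$ | $1+\kappa\approx1.5286$ |
| Coordination networks, $m$ actions | $2-1/m$ | $2-1/m$ |
| Polymatrix, $m$ actions | in $[2-1/m,\,2]$ | $\gamma(\mathcal P_m)\in[\beta(\mathcal P_m),\,\beta(\mathcal P_m)+1]$ |

Without an adversary, two-action games can be approximated within $1.145$ (Lewin, Livnat, and Zwick 2002), and coordination networks are trivial. The adversary therefore makes both problems strictly harder to approximate. For large $m$, the Max-CSP threshold under UGC is $\Theta(m/\log m)$ (Khot et al. 2007; Kindler, Kolla, and Trevisan 2016). In that regime, limited computation costs the team far more than the lack of correlation.

## Conclusions

In nonnegative polymatrix games, correlation is worth at most a factor of two, whatever the size of the team. Under UGC, one semidefinite relaxation gives the optimal approximation of the Team-maxmin value for every fixed number of actions, with a closed-form ratio for two actions.

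The exact worst-case PoU and the numerical value of $\gamma(\mathcal P_m)$ remain open for $m\ge3$. Our hard instances give the adversary a growing number of actions, so the threshold for a fixed number of adversary actions is also open.

# Appendices

## A. Proofs of the Theorems

**Proof of Theorem 1.** Take $B=A$ and

$$U_T(a_1,a_2,b)=\mathbb 1[a_1=a_2]+(m-1)\,\mathbb 1[a_1=b].$$

*Correlated play.* A common uniformly random action guarantees $1+(m-1)/m$.

*Mixed play.* Given $s$, let $\mu=\min_as_1(a)$. Then $Q(s)\le\max_as_1(a)\le1-(m-1)\mu$, while $L(s)=(m-1)\mu$. Thus $v_M\le1$, and a common pure action attains 1. ∎

**Proof of Theorem 2.** Let $p$ be an optimal correlated strategy, with marginals $\nu$.

*General games.* By nonnegativity, $\mathbb E_{a\sim p}Q(a)\le\max_a\mathrm{val}(a)\le v_M$ and $L(\nu)\le\mathrm{val}(\nu)\le v_M$. Adding these bounds gives $v_C\le2v_M$.

*Two-action polymatrix games.* Let $A=\{\pm1\}$. Draw a profile from $p$ and multiply it by an independent uniform sign, obtaining $y$. Fix an edge $e=(i,j)$ and actions $a,a'$. With $q=\pi_e(a,a')+\pi_e(-a,-a')$, we have $\Pr[y_i=a,y_j=a']=q/2$. Expanding the marginals gives

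$$C_{ij}(a,a')=\pi_e(a,a')\pi_e(-a,-a')-\pi_e(a,-a')\pi_e(-a,a')\le\frac{q^2}4\le\frac12\Pr[y_i=a,y_j=a'].$$

Since the tables are nonnegative, (1) yields $v_C\le\mathrm{val}(\nu)+\frac12\mathbb E\,Q(y)\le\frac32v_M$. ∎

**Proof of Theorem 3.**

*Guarantee of the algorithm.* Fix an edge $(i,j)$ and actions $a,a'$. Put $\theta=\arccos(-aa'c_{ij})$. The angle between $au_i$ and $a'u_j$ is $\pi-\theta$, so $\Pr[y_i=a,y_j=a']=\theta/(2\pi)$. By the definition of $\kappa$,

$$C_{ij}(a,a')=\frac{-\cos\theta}4\le\kappa\,\Pr[y_i=a,y_j=a'].$$

By (1) and nonnegativity, the objective of the solution is at most

$$\mathrm{val}(\nu)+\kappa\,\mathbb E\,\mathrm{val}(y)\le(1+\kappa)\,\mathbb E\max\{\mathrm{val}(\nu),\mathrm{val}(y)\}.$$

This proves the guarantee. Applied to an optimal solution, it gives $\gamma(\mathcal P_2)\le1+\kappa$.

*A matching game.* The derivative of $-\cos\theta/\theta$ has the sign of $\theta\sin\theta+\cos\theta$, which is positive on $(0,3\pi/4]$. Hence the maximum defining $\kappa$ is attained at some $\theta\in[3\pi/4,\pi]$; numerically, $\theta\approx2.798$.

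We use the known integrality gap of Max-Cut (Feige and Schechtman 2002; O'Donnell and Wu 2008). For every $\theta\in[3\pi/4,\pi]$ and $\varepsilon>0$, there is a loopless graph with nonnegative rational edge weights $\alpha_e$ summing to 1, and there are unit vectors $u_i$, such that

$$\sum_{e=(i,j)}\alpha_e\langle u_i,u_j\rangle\le\cos\theta+\varepsilon$$

and the maximum cut has weight $k\le\theta/\pi+\varepsilon$. As in every such graph, $k\ge1/2$.

Let the vertices be the teammates, with $M_e(a,a')=\mathbb 1[a\ne a']$. The adversary picks a teammate and an action, and pays $2k-1$ if that teammate plays that action.

*Relaxed value.* Uniform marginals and $C_{ij}(a,a')=aa'\langle u_i,u_j\rangle/4$ define a feasible solution. Thus

$$v_S\ge\frac{1-\cos\theta-\varepsilon}2+k-\frac12=k+\frac{-\cos\theta-\varepsilon}2 .$$

*Team-maxmin value.* Given $s$, let $\mu_i$ be the expected action of $i$, and let $t=\max_i|\mu_i|$. The function $Q=\frac12-\frac12\sum_e\alpha_e\mu_i\mu_j$ is multilinear, so its maximum over $[-t,t]^T$ is attained at a vertex. Therefore $Q(s)\le\frac12+t^2(k-\frac12)$. Also $L(s)=(1-t)(k-\frac12)$. Since $t^2\le t$, we get $v_M\le k$.

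For small $\varepsilon$ it follows that

$$\frac{v_S}{v_M}\ge1+\frac{-\cos\theta-\varepsilon}{2(\theta/\pi+\varepsilon)},$$

which tends to $1+\kappa$. ∎

**Proof of Theorem 4.** Write $\hat C_{ij}=\frac1d\sum_k\hat\xi^k_i(\hat\xi^k_j)^\top$, computed after Step 4. Call $e\in E$ *kept* if its members are not bad, have distinct colors, and satisfy $\|\hat C_{ij}-C_{ij}\|\le\delta$ for all pairs.

*Choice of $d$.* Each $\xi_i^k$ has coordinate sum zero almost surely, so all rounding errors are $O(m/d)$. The entries of $C$ are bounded by 1. Hence each entry of $\frac1d\sum_k\xi_i^k(\xi_j^k)^\top$ has the corresponding entry of $C_{ij}$ as its mean, and variance at most $2/d$. By Chebyshev's inequality, we can choose $d\ge m/\eta$, depending only on $m,r,\eta$, so that:

- $\|\hat\nu_i-\nu_i\|\le\delta$ for every $i$;
- each $e$ is kept with probability at least $1-\eta$.

Sufficiently small numerical errors in sampling do not affect these properties.

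*Running time.* After Step 4, every teammate satisfies $\sum_k\|\hat\xi_i^k\|^2\le d(1+m\delta)$. The numbers of types and of maps in Step 6 are therefore bounded in terms of $m,r,\eta$.

*The folded game.* Delete the tuples that are not kept. Then merge teammates of equal type, adding their vectors $L_{b,i}$. Members of a kept tuple have distinct colors, so the result is a $\Gamma$-game $\hat G$. Every profile of $\hat G$ induces a profile of the original game with at least the same value.

We build a solution of the relaxation for $\hat G$. Let $\mathbf u$ be the uniform strategy, and set

$$\nu'_i=(1-\eta)\hat\nu_i+\eta\mathbf u,\qquad C'_{ii}=D(\nu'_i),\qquad C'_{ij}=(1-\eta)^2\hat C_{ij}\ \text{ for distinct types.}$$

These quantities depend only on types. Since $\delta\le\eta/m$, we have $\nu'_i\ge(1-\eta)\nu_i$ coordinatewise for every original teammate $i$.

*Positive semidefiniteness.* The matrix $\hat C$ is positive semidefinite, so it suffices to show $D(\nu'_i)\succeq(1-\eta)^2\hat C_{ii}$. Both sides annihilate $\mathbf 1$. We have $\|D(\nu_i)-D(\hat\nu_i)\|\le3\delta$, and hence $\hat C_{ii}\preceq D(\hat\nu_i)+4\delta I$, whether or not $i$ is bad. Moreover,

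$$D(\nu'_i)=(1-\eta)D(\hat\nu_i)+\eta D(\mathbf u)+\eta(1-\eta)(\hat\nu_i-\mathbf u)(\hat\nu_i-\mathbf u)^\top .$$

On $\mathbf 1^\perp$, the matrix $D(\mathbf u)$ equals $I/m$. The claim follows from $4\delta\le\eta/m$.

*Local distributions.* Fix a kept tuple $e$. Obtain $\tilde\pi_e$ from $\pi_e$ by independently replacing each action by a uniform one with probability $\eta$. Entrywise,

$$\tilde\pi_e\ge(1-\eta)^r\pi_e+(\eta/m)^r .$$

Its marginals are $\tilde\nu_i=(1-\eta)\nu_i+\eta\mathbf u$, and its pair marginals are $\tilde P_{ij}=\tilde\nu_i\tilde\nu_j^\top+(1-\eta)^2C_{ij}$. Define the errors

$$g_i=\nu'_i-\tilde\nu_i,\qquad g_{ij}=\nu'_i(\nu'_j)^\top+C'_{ij}-\tilde P_{ij}.$$

Their entries are at most $\delta$ and $3\delta$ in absolute value, respectively. The row and column sums of $g_{ij}$ are $g_i$ and $g_j$, and each $g_i$ sums to zero. Put

$$\pi'_e(a)=\tilde\pi_e(a)+m^{2-r}\sum_{i<j\text{ in }e}g_{ij}(a_i,a_j)-(r-2)\,m^{1-r}\sum_{i\text{ in }e}g_i(a_i).$$

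Sum over all actions other than $a_i,a_j$. The first correction contributes $g_{ij}(a_i,a_j)+\frac{r-2}m\big(g_i(a_i)+g_j(a_j)\big)$, and the second cancels the last term. So $\pi'_e$ has the required pair marginals. The total correction is at most $3r^2\delta=(\eta/m)^r$ in absolute value, so $\pi'_e\ge(1-\eta)^r\pi_e\ge0$.

*Value.* The solution is feasible, and its objective is at least

$$(1-\eta)^r\Big(\sum_{e\text{ kept}}\alpha_eM_e(\pi_e)+L(\nu)\Big).$$

Taking expectations and using the definition of $\gamma(\Gamma)$ gives $\mathbb E\,v_M(\hat G)\ge(1-\eta)^{r+2}v_S/\gamma(\Gamma)$.

Finally, for every strategy $s_i$, some point of $\Delta_d$ dominates $(1-\eta)s_i$ coordinatewise. Indeed, rounding each coordinate up adds at most $m/d\le\eta$ to the total mass, and any remaining mass can be assigned arbitrarily. Step 6 thus finds a profile of value at least $(1-\eta)^rv_M(\hat G)$. ∎

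**Proof of Theorem 5.** The inequality $\beta(\Gamma)\le\gamma(\Gamma)$ is immediate. For any solution,

$$\sum_e\alpha_eM_e(\pi_e)\le\beta(\Gamma)\max_sQ(s)\le\beta(\Gamma)v_M,\qquad L(\nu)\le v_M .$$

This gives $\gamma(\Gamma)\le\beta(\Gamma)+1$.

In a coordination network, positive semidefiniteness and $\mathrm{tr}\,D(\nu_i)=1-\|\nu_i\|^2$ give

$$\langle I_m,C_{ij}\rangle\le\tfrac12(\mathrm{tr}\,C_{ii}+\mathrm{tr}\,C_{jj})\le1-1/m.$$

A common pure action shows that $\sum_e\alpha_e\le v_M$. By (1), $v_S\le(2-1/m)v_M$. Theorem 1 gives the matching lower bound. ∎

## B. Proof of Theorem 6

### Influences and invariance

Fix $\nu\in\Delta(A)$ and $\eta\in(0,1)$. For a scalar- or vector-valued function $H$ on $A^R$, the *influence* of coordinate $\ell$ is

$$\mathrm{Inf}_\ell(H)=\tfrac12\,\mathbb E\,\|H(x)-H(x')\|^2 ,$$

where $x\sim\nu^R$ and $x'$ is obtained by resampling $x_\ell$ from $\nu$. Let $N_\nu H(x)$ be the expectation of $H$ after each coordinate of $x$ is independently resampled from $\nu$ with probability $\eta$.

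We use the following standard facts. Influence is convex in $H$. For scalar $H$, we have $\mathrm{Var}(\mathbb E[H\mid x_\ell])\le\mathrm{Inf}_\ell(H)$. For $H:A^R\to\Delta(A)$, each influence is at most 1, and $\sum_\ell\mathrm{Inf}_\ell(N_\nu H)\le1/\eta$.

The multilinear extension of $H$ is

$$\tilde H(z^1,\dots,z^R)=\sum_{x\in A^R}H(x)\prod_{\ell}z^\ell(x_\ell),\qquad z^\ell\in\mathbb R^A .$$

For $\pi\in\Delta(A^r)$, the notation $(x^1,\dots,x^r)\sim\pi^R$ means that the tuples $(x^1_\ell,\dots,x^r_\ell)$, $\ell\in[R]$, are independent with law $\pi$. We write $\mathbf e_a$ for the indicator vector of action $a$.

**Invariance principle** (Mossel, O'Donnell, and Oleszkiewicz 2010; in this vector-valued Lipschitz form, Isaksson and Mossel 2012). *Let $\pi\in\Delta(A^r)$ have marginals $\nu_1,\dots,\nu_r$, and let $\eta\in(0,1)$. There is $\tau>0$ such that the following holds for every $R$. Let $\zeta^1,\dots,\zeta^R$ be independent Gaussian vectors in $(\mathbb R^A)^r$ with the mean and covariance of $(\mathbf e_{a_1},\dots,\mathbf e_{a_r})$ for $a\sim\pi$. Let $H_i=N_{\nu_i}F_i$ with $F_i:A^R\to\Delta(A)$, and suppose all influences of each $H_i$ are at most $\tau$. Then every 1-Lipschitz $\Psi:(\mathbb R^A)^r\to\mathbb R$ satisfies*

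$$\Big|\,\mathbb E_{x\sim\pi^R}\Psi\big((H_i(x^i))_{i}\big)-\mathbb E\,\Psi\big((\tilde H_i(\zeta^1_i,\dots,\zeta^R_i))_{i}\big)\Big|\le\eta .$$

### Couplings

Let $\mathcal C(\nu)$ be the polytope of distributions on $A^R$ all of whose coordinate marginals equal $\nu$. For $H:A^R\to\Delta(A)$, define

$$K(H)=\{\mathbb E_{x\sim\lambda}H(x):\lambda\in\mathcal C(\nu)\}.$$

This is a nonempty polytope in $\Delta(A)$. If $H(x)=\mathbf e_{x_\ell}$, it is the single point $\nu$. Functions with small influences behave in the opposite way.

**Lemma 1.** *Let $\nu$ have full support and let $\varepsilon>0$. There is $\tau>0$, independent of $R$, such that every $H:A^R\to\Delta(A)$ with all influences at most $\tau$ satisfies*

$$\mathbb E_{x\sim\nu^R}\,\mathrm{dist}\big(H(x),K(H)\big)\le8\varepsilon .$$

*Proof.* Fix a finite $\varepsilon$-net $Y\subset\Delta(A)$. For $y\in Y$, let

$$\psi_y(x)=\max\Big\{0,\ 1-\frac{\|H(x)-y\|}{2\varepsilon}\Big\},\qquad Z_y=\mathbb E\,\psi_y .$$

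Call $y$ *heavy* if $Z_y\ge\varepsilon/|Y|$. We first show that heavy points are close to $K(H)$.

The function $\psi_y$ is a $\frac1{2\varepsilon}$-Lipschitz function of $H$. For all $\ell$ and $a$, it follows that

$$\nu(a)\big(\mathbb E[\psi_y\mid x_\ell=a]-Z_y\big)^2\le\mathrm{Inf}_\ell(\psi_y)\le\frac{\tau}{4\varepsilon^2}.$$

Take $\tau=4\varepsilon^6\min_a\nu(a)/|Y|^2$. For heavy $y$, we obtain $\mathbb E[\psi_y\mid x_\ell=a]\le(1+\varepsilon)Z_y$. Thus the distribution $\mu(x)=\psi_y(x)\nu^R(x)/Z_y$ has marginals $\mu_\ell\le(1+\varepsilon)\nu$. Each vector $\mu'_\ell=((1+\varepsilon)\nu-\mu_\ell)/\varepsilon$ is then a probability distribution, and

$$\lambda=\frac{\mu+\varepsilon\,(\mu'_1\otimes\dots\otimes\mu'_R)}{1+\varepsilon}\in\mathcal C(\nu).$$

On the support of $\mu$, we have $\|H(x)-y\|\le2\varepsilon$. The simplex has diameter $\sqrt2$, so $\|\mathbb E_\lambda H-y\|\le4\varepsilon$.

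Now assign to each $x$ a point $y\in Y$ nearest to $H(x)$. If $y$ is heavy, then $\mathrm{dist}(H(x),K(H))\le5\varepsilon$. Whenever $y$ is assigned to $x$, we have $\psi_y(x)\ge1/2$, so $y$ is assigned with probability at most $2Z_y$. The points that are not heavy therefore have total probability at most $2\varepsilon$. The expected distance is at most $5\varepsilon+2\sqrt2\,\varepsilon\le8\varepsilon$. ∎

### The reduction

*Parameters.* Since $\rho<\gamma(\Gamma)$, we can fix a $\Gamma$-game $G$ and a rational solution $(\nu,C,\pi)$ with positive marginals whose objective is $c_0>\rho\,v_M(G)>0$. From now on, $T,E,B,Q,L$ refer to $G$, and constants in $O(\cdot)$ depend only on $G$.

Fix a small rational $\eta>0$. Choose $\tau>0$ small enough for the invariance principle for every $\pi_e$, and for Lemma 1 for every $\nu_i$ with $\varepsilon=\eta/8$. Choose

$$0<\delta\le\min\Big\{\eta,\ \frac{\eta^2\tau^2}{4|T|}\Big\}.$$

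Take a unique game with the alphabet size $R$ that UGC provides for $\delta$. Below, $w$ is drawn from the marginal of the edge distribution on $W$, and $\mathbb E_{v\mid w}$ averages over an edge conditioned on $w$. Vertices of probability zero are deleted.

*Teammates.* The new game $G'$ has a teammate $(v,i,x)$ for each $v\in V$, $i\in T$ and $x\in A^R$. A mixed profile is a family $f$ of functions $f_{v,i}:A^R\to\Delta(A)$. Write $(x\circ\phi)_k=x_{\phi(k)}$, and define

$$H_{w,i}(x)=\mathbb E_{v\mid w}\,(N_{\nu_i}f_{v,i})(x\circ\phi_{vw}).$$

This is a fixed convex combination of the strategies of teammates with middle index $i$. Influences of functions with index $i$ are taken with respect to $\nu_i$.

*Interactions within the team.* Set $Q'(f)=\mathbb E_wQ_w(f)$, where

$$Q_w(f)=\sum_{e\in E}\alpha_e\,\mathbb E_{x\sim\pi_e^R}\,M_e\big((H_{w,i}(x^i))_{i\text{ in }e}\big).$$

By multilinearity, $Q'$ is a nonnegative rational combination of tables from $\Gamma$. Each is applied to distinct teammates, because their middle indices differ.

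*The adversary.* An action consists of a vertex $w\in W$, an action $b\in B$, and a vertex $\lambda_i$ of the polytope $\mathcal C(\nu_i)$ for each $i\in T$. It pays the team

$$\sum_{i\in T}\big\langle L_{b,i},\ \mathbb E_{x\sim\lambda_i}H_{w,i}(x)\big\rangle .$$

This is a linear function of the strategies with nonnegative rational coefficients. Hence $G'$ is a $\Gamma$-game. It can be built in polynomial time, since $G$ and $R$ are fixed.

Let $L'(f)$ be the minimum payment over the adversary's actions. A linear function on a polytope is minimized at a vertex, so

$$L'(f)\le L(z)\qquad\text{for every }w\in W\text{ and every }z\in\prod_{i\in T}K(H_{w,i}).\tag{2}$$

*Completeness.* Suppose $\sigma$ satisfies an edge with probability at least $1-\delta$. Let teammate $(v,i,x)$ play the pure action $x_{\sigma(v)}$. Then

$$H_{w,i}(x)=\eta\nu_i+(1-\eta)\,\mathbb E_{v\mid w}\,\mathbf e_{x_{\phi_{vw}(\sigma(v))}} .$$

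Its expectation under every $\lambda_i\in\mathcal C(\nu_i)$ is exactly $\nu_i$, even if $\sigma$ violates edges at $w$. Thus $L'(f)=L(\nu)$.

Let $q_w$ be the conditional probability that an edge at $w$ is satisfied. Then $H_{w,i}(x)\ge(1-\eta)q_w\,\mathbf e_{x_{\sigma(w)}}$ coordinatewise, and so

$$Q_w(f)\ge(1-\eta)^rq_w^r\sum_e\alpha_eM_e(\pi_e).$$

Jensen's inequality gives $\mathbb E\,q_w^r\ge(1-\delta)^r$. The pure profile therefore has value at least $c=(1-\eta)^{2r}c_0$.

*Soundness: influential vertices.* Suppose the unique game has value at most $\delta$, and let $f$ be any mixed profile. Call $w$ *influential* if $\mathrm{Inf}_\ell(H_{w,i})>\tau$ for some $i$ and $\ell$. We decode as in Khot et al. (2007).

Label each influential $w$ by such an $\ell$. Label each $v$ uniformly from the list

$$\Lambda_v=\{k:\ \mathrm{Inf}_k(N_{\nu_i}f_{v,i})\ge\tau/2\text{ for some }i\},$$

which has size at most $2|T|/(\eta\tau)$. Vertices with empty lists and the remaining vertices of $W$ receive arbitrary labels.

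For influential $w$, convexity gives

$$\mathbb E_{v\mid w}\,\mathrm{Inf}_{\phi_{vw}^{-1}(\ell)}(N_{\nu_i}f_{v,i})>\tau .$$

Influences are at most 1, so $\phi_{vw}^{-1}(\ell)\in\Lambda_v$ with conditional probability at least $\tau/2$. The expected value of the labeling is thus at least $\Pr[w\text{ is influential}]\cdot\eta\tau^2/(4|T|)$. By the choice of $\delta$,

$$\Pr[w\text{ is influential}]\le\eta .\tag{3}$$

*Soundness: the other vertices.* Fix $w$ that is not influential. Let $\Pi_i$ be the Euclidean projection of $\mathbb R^A$ onto the convex set $K(H_{w,i})$. It is 1-Lipschitz. Draw independent Gaussian vectors $\zeta^1,\dots,\zeta^R$ with mean $\nu$ and covariance $C$, and put

$$z_i=\Pi_i\,\tilde H_{w,i}(\zeta_i^1,\dots,\zeta_i^R).$$

Every outcome $z$ is a mixed profile of $G$ to which (2) applies. Hence, for every outcome,

$$Q(z)+L'(f)\le Q(z)+L(z)\le v_M(G).\tag{4}$$

Fix $e\in E$. The function $\Psi_e((h_i)_i)=M_e((\Pi_ih_i)_i)$ is $O(1)$-Lipschitz, since the projections take values in $\Delta(A)$. The constraints of the relaxation say that the blocks of $\zeta^\ell$ indexed by $e$ have the mean and covariance of the indicator vectors under $\pi_e$. The invariance principle gives

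$$\mathbb E\,M_e(z_e)\ge\mathbb E_{x\sim\pi_e^R}\,M_e\big((\Pi_iH_{w,i}(x^i))_i\big)-O(\eta).$$

By Lemma 1, $\mathbb E\,\|\Pi_iH_{w,i}(x^i)-H_{w,i}(x^i)\|\le\eta$ for each $i$. Removing the projections on the right therefore changes that expression by $O(\eta)$. Summing over $e$, we get $\mathbb E\,Q(z)\ge Q_w(f)-O(\eta)$. Together with (4), this yields

$$Q_w(f)+L'(f)\le v_M(G)+O(\eta).$$

*Conclusion.* For influential $w$, we have $Q_w(f)+L'(f)=O(1)$. Averaging over $w$ and using (3), every mixed profile of $G'$ has value at most a constant $c'=v_M(G)+O(\eta)$. Since $c_0>\rho\,v_M(G)$, a sufficiently small $\eta$ gives $c>\rho c'$. ∎
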